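# Updating with incomplete observations of known frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

The conservative updating rule of de Cooman and Zaffalon is meant for a system that knows its prior but not the mechanism that makes its observations incomplete. Such a system can, however, count the observations it receives. We ask how much of the rule's imprecision survives once their frequencies are known exactly.

For finite spaces and a precise prior, we show that every sufficiently random mechanism is a mixture of mechanisms that have exactly its frequencies, and under which the observation $O$ nearly always reveals a prescribed feature $Y$ of the complete data $X$. The bounds do not depend on the sizes of the spaces. For independent repetitions they give the sharp threshold $H(Y|O)=H(O|X)$ for the existence of such mixtures. If $Y$ takes $k$ values and no observation has probability above $\eta$ given $X$, the mean error is at most a constant times $\sqrt{k\eta}\,(1+\ln(1/\eta))$, and the power of $\eta$ is optimal.

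For classification with a fixed number of classes and small $\eta$, under the usual irrelevance assumption, it follows that any rule valid for all mechanisms with the known frequencies must, on average, nearly contain the complete-data posterior. For Bayesian networks we also give a condition under which the conservative rule does not change at all.

## 1 Introduction

The right way to update on an incomplete observation depends on the mechanism that produced it. Shafer [16] made this point, and Grünwald and Halpern [6] showed how restrictive it is to assume that the mechanism can be ignored. De Cooman and Zaffalon [3, 4] responded by admitting every mechanism. In classification this leads to their *conservative updating rule*, which retains the posteriors of all completions of the observation. Later work has combined unknown mechanisms with ignorable ones [19], and has sought precise rules with the best worst-case loss [13].

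One argument in [3] is that an expert's prior can be carried from one environment to another, while a model of the mechanism cannot. But every environment supplies something for free: the incomplete, unlabelled cases submitted to the system. Their frequencies can be compared with the prior. In the Monty Hall puzzle this comparison identifies the mechanism. Is the imprecision of the conservative rule, then, only a temporary matter? We study the most favourable case, in which the whole distribution of the observations is known without error.

The classical non-identifiability results for missing data [5, 11] do not settle this, because they allow the law of the complete data to change. The closest statistical work is by Morikawa, Kano and Sugasawa [12]. They study the mechanisms that share both the complete-data law and the observed law with a missing-at-random mechanism, and show by example that the conditional law of the missing values can differ among them. We want to know how large the difference can be, at almost all observations simultaneously, starting from an arbitrary mechanism.

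After fixing the model in Section 2, we answer this in Section 3. Roughly, all the randomness of a mechanism can be converted into information about the hidden data without changing any frequency. Section 4 draws the consequences for classification, and Section 5 specialises to Bayesian networks. The main proof is in Section 6.

Our theorem can be read as producing a random variable that is independent of $X$, independent of $O$, and determines $Y$ together with $O$, up to a small error. Rassouli, Rosas and Gündüz [15] introduced such variables under the name of *perfect sample privacy*. They give a linear programme for optimising them, and their Proposition 2 gives the necessity of our entropy condition. Our contribution is its sufficiency, with non-asymptotic bounds, for an arbitrarily dependent pair and an arbitrary feature.

Several related tools stop short of this. Functional representation and Poisson matching [8, 9] give exact independence from only one of the two variables. The general constructions of perfectly secure steganography [18] preserve the output law after averaging over a key, whereas we must preserve it for every key. The special case $Y=X$ can be approached by counting the non-zero entries at a vertex of a transportation polytope, as in [7] and [15, Corollary 1.2], and it has a counterpart for i.i.d. processes in [14]. That count says nothing when the values of $X$ outnumber the observations that occur, even if $Y$ is a single bit.

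## 2 Mechanisms and frequencies

Let $X$ take values in a finite set $\mathcal X$, with a known, strictly positive mass function $p$. When $X=x$, the observation $O$ lies in a given non-empty subset $\Gamma(x)$ of a finite set $\mathcal O$. As in [3], we write $\{o\}^*=\{x: o\in\Gamma(x)\}$.

A *mechanism* $m$ assigns to each $x$ a mass function $m(\cdot|x)$ on $\Gamma(x)$. We write $P_m$ and $E_m$ for the resulting probabilities and expectations. The *frequencies* of $m$ are
$$\pi(o)=\sum_x p(x)m(o|x).$$
Observations of frequency zero are discarded.

Let $[m]$ be the set of all mechanisms with the same frequencies as $m$. No number of independent observations can distinguish between its members. A subject who knows $p$, $\Gamma$ and $\pi$ updates a gamble $f$ to
$$\underline R_\pi(f|o)=\min_{m'\in[m]}E_{m'}(f|o).$$
This is the regular extension [17] of the lower envelope of these models. All of them give $o$ the same probability, so the posterior depends linearly on $m'\in[m]$.

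A *feature* is a function $Y=y(X)$. The error in guessing it from the observation is
$$\operatorname{err}_Y(m')=\min_{\hat y}P_{m'}\bigl(Y\ne\hat y(O)\bigr).$$
We study the quantity
$$\Delta_Y(m)=\min\Bigl\{\sum_w\mu_w\operatorname{err}_Y(m_w):\ m=\sum_w\mu_w m_w,\ \ m_w\in[m]\Bigr\},$$
where the sums are finite convex combinations. The minimum exists by compactness and Carathéodory's theorem.

If $\Delta_Y(m)$ is small, then some mechanism with the observed frequencies reveals $Y$. Asking for a mixture equal to $m$ is a stronger demand, and it will let us treat all updating rules by averaging.

## 3 What the frequencies leave open

For pairs $(x,o)$ with $m(o|x)>0$, define
$$\rho(x,o)=\frac{m(o|x)}{P_m(y(x)|o)}=\frac{\pi(o)\,P_m(x|o,y(x))}{p(x)}.\tag{1}$$
This ratio is small when the mechanism's choice of $o$ is more surprising than the value of the feature given $o$. Put $\ell(t)=1+\ln(1/t)$.

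**Theorem 1.** *There is an absolute constant $K$ such that, for every $p$, $\Gamma$, $m$ and $Y$ as above, and all $\lambda>0$, $\theta\in(0,1)$ and $\tau\in(0,1]$,*
$$P_m(\rho>\lambda)-\frac1\lambda\ \le\ \Delta_Y(m)\ \le\ \frac{P_m(\rho>\theta\tau)}{1-\theta}+K\tau\,\ell(\tau)^2 .$$

The proof in Section 6 gives $K=14400$, which we have not tried to improve. We first record two consequences.

**Corollary 1.** *Take $n$ independent copies of $(X,O,Y)$, and let $\Delta_n$ be the value of $\Delta$ for the product mechanism and the vector of $n$ features. Then $\Delta_n\to0$ if $H(Y|O)<H(O|X)$, and $\Delta_n\to1$ if $H(Y|O)>H(O|X)$.*

*Proof.* For the product, $\ln\rho$ is a sum of $n$ i.i.d. terms with mean $H(Y|O)-H(O|X)$. Apply the law of large numbers and Theorem 1 with $\theta=1/2$ and $\lambda=1/\tau=n$. ∎

**Corollary 2.** *If $Y$ takes at most $k$ values and $m(o|x)\le\eta\le1$ for all $x$ and $o$, then*
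$$\Delta_Y(m)\le K'\sqrt{k\eta}\;\ell(\eta),\qquad K'=4+4K.$$

*Proof.* We may assume $k\eta\le1$. If $\rho>t$, then $P_m(y(x)|o)<\eta/t$. Hence $P_m(\rho>t)\le k\eta/t$. Use Theorem 1 with $\theta=1/2$ and $\tau=\sqrt{k\eta}/\ell(\eta)$, for which $\ell(\tau)\le2\ell(\eta)$. ∎

The power of $\tau$ in Theorem 1 is optimal. Let $X=Y$ be a fair bit, and let $O$ be independent of it and uniform on an odd number $N$ of values. Then $\rho=2/N$. Under any mechanism in $[m]$, the probability that $\hat y(O)=1$ is a multiple of $1/N$, so the error is at least $1/(2N)$.

The power of $\eta$ in Corollary 2 is optimal as well. Let $\mathcal X=\{0,\dots,N\}$, with $p(0)=2/3$ and $p(i)=1/(3N)$ for $i\ge1$, and let $Y$ indicate that $X\ne0$. There are $N^2$ *shared* observations $(i,l)$, with $1\le i,l\le N$, and these form $\Gamma(0)$. For $i\ge1$, the set $\Gamma(i)$ consists of the $N$ shared observations $(i,\cdot)$ and $N^2-N$ observations that belong to $i$ alone. Let $m(\cdot|x)$ be uniform on $\Gamma(x)$, so that $\eta=N^{-2}$.

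Under every mechanism in $[m]$, the value $i$ puts total mass $1/(3N^2)$ on shared observations. Each of these has frequency at least $2/(3N^2)$. It is therefore optimal to guess $Y=0$ at all of them, and the error is $1/(3N)=\sqrt\eta/3$.

Let us return to the Monty Hall puzzle, in which you have picked door 1. Suppose Monty opens door 2 with probability $t$ when he has a choice. Then $\pi(2)=(1+t)/3$. The frequencies determine $t$, and all imprecision disappears. This mechanism has very little randomness.

Now let there be $N\ge4$ doors, and let Monty open one goat door other than yours, chosen uniformly. Arrange the doors $2,\dots,N$ in a circle. For $w=1,\dots,N-2$, consider a host who opens the door $w$ places after the car, and who chooses uniformly when the car is behind door 1. Each of these hosts has Monty's frequencies, and Monty is their average. Yet each gives the car away with probability $1-1/N$. This construction relies on symmetry, and Theorem 1 shows that the phenomenon does not.

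## 4 Missing data and classification

Let $X$ be a vector of $n$ attributes, and let $\Gamma(x)$ consist of all ways of hiding some of its entries. A class variable $C$ takes $k$ values and has known conditional distributions $P_0(\cdot|x)$. We adopt the irrelevance assumption of [3] in the following form: under every mechanism, $C$ and $O$ are independent given $X$.

The conservative rule is the lower envelope of
$$\mathcal M(o)=\operatorname{conv}\{P_0(\cdot|x):x\in\{o\}^*\}.$$
Knowledge of the frequencies reduces this to the convex subset of class distributions
$$\mathcal M_\pi(o)=\{P_{m'}(\cdot|o):m'\in[m]\}.$$

Let $V^*$ be the best classification accuracy from complete data, and $V(m')$ the best accuracy from $O$ under the mechanism $m'$. Distances between class distributions are in total variation.

**Theorem 2.** *Assume irrelevance, and suppose that $m(o|x)\le\eta\le1$ for all $x$ and $o$.*

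*(i) For every classifier $\hat c$ there is an $m'\in[m]$ such that*
$$V(m')-P_{m'}(\hat c(O)=C)\ \ge\ V^*-V(m)-K'\sqrt{k\eta}\,\ell(\eta).$$

*(ii) There is a constant $K_k$, depending only on $k$, such that every rule assigning a non-empty set $\mathcal S(o)$ of class distributions to each observation satisfies*
$$E_m\operatorname{dist}\bigl(P_0(\cdot|X),\mathcal S(O)\bigr)\le\max_{m'\in[m]}E_{m'}\operatorname{dist}\bigl(P_{m'}(\cdot|O),\mathcal S(O)\bigr)+K_k\,\eta^{1/(k+1)}\ell(\eta).$$
*For $\mathcal S=\mathcal M_\pi$, the first term on the right vanishes.*

*Proof.* (i) Let $Y$ be a most probable class given $X$, and take a mixture attaining $\Delta_Y(m)$. Using the best guess of $Y$ as a classifier shows that $V(m_w)\ge V^*-\operatorname{err}_Y(m_w)$. On the other hand,
$$\sum_w\mu_wP_{m_w}(\hat c(O)=C)=P_m(\hat c(O)=C)\le V(m).$$
Average over $w$ and apply Corollary 2.

(ii) Put $\gamma=\eta^{1/(k+1)}$. Divide the range of each of the first $k-1$ class probabilities into $\lceil k/\gamma\rceil$ equal intervals. This cuts the simplex into at most $(2k/\gamma)^{k-1}$ pieces of diameter at most $\gamma$. Let $Y$ be the piece containing $P_0(\cdot|X)$. By Corollary 2,
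$$\Delta_Y(m)\le K'(2k)^{(k-1)/2}\gamma\,\ell(\eta).$$

Take a mixture attaining $\Delta_Y(m)$. Under $m_w$, let $X'$ be a conditionally independent copy of $X$ given $O$. By irrelevance, $P_{m_w}(\cdot|O)$ is the conditional mean of $P_0(\cdot|X')$. Hence
$$E_{m_w}\operatorname{dist}\bigl(P_0(\cdot|X),P_{m_w}(\cdot|O)\bigr)\le\gamma+P_{m_w}\bigl(y(X)\ne y(X')\bigr)\le\gamma+2\operatorname{err}_Y(m_w).$$
Apply the triangle inequality and average over $w$. The left side of the asserted inequality is linear in the mechanism, so the claim follows. ∎

By part (i), no classifier can guarantee a regret much smaller than the entire value $V^*-V(m)$ of the missing data. By part (ii), a set-valued rule that is safe for the known frequencies must nearly contain the posterior that the complete profile would have given. Containing that posterior is what the conservative rule is built to do. The conclusion is an average, so completions that are improbable under $m$ may still be discarded.

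The hypothesis need not be true of the actual mechanism. It is enough that one mechanism with the observed frequencies satisfies it. For example, suppose that given $x$ the attributes go missing independently, with probabilities in $[\varepsilon,1-\varepsilon]$ that depend on $x$ in any way. Then $\eta=(1-\varepsilon)^n$ will do. Even hiding a single attribute, chosen uniformly, gives $\eta=1/n$.

## 5 Expert systems with Bayesian networks

Let the prior on the class and the attributes be a strictly positive Bayesian network. Write $m_\varepsilon$ for the mechanism that hides each attribute independently with probability $\varepsilon\in(0,1)$. Its frequencies might seem to be the best possible evidence that the mechanism can be ignored. Let $H_2$ denote binary entropy in bits.

**Corollary 3.** *Fix $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$. Let the attributes be binary, and let $Y$ list the values of a set $F$ of $\lceil\gamma n\rceil$ of them.*

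*(i) If $\gamma\varepsilon<H_2(\varepsilon)$, then $\Delta_Y(m_\varepsilon)\to0$ as $n\to\infty$, uniformly over priors.*

*(ii) If $\gamma\varepsilon>H_2(\varepsilon)$ and the attributes are independent and uniform, then $\operatorname{err}_Y(m')\to1$, uniformly over $m'\in[m_\varepsilon]$.*

*Proof.* Let $R$ be the set of missing attributes, and put
$$Z=2^{|R\cap F|}\varepsilon^{|R|}(1-\varepsilon)^{n-|R|}.$$
The law of $Z$ does not depend on the prior, and $n^{-1}\log_2Z\to\gamma\varepsilon-H_2(\varepsilon)$ in probability.

Given $O$, the feature has $2^{|R\cap F|}$ possible values. So $P_{m_\varepsilon}(\rho>t\,|\,O)\le Z/t$, and (i) follows from Theorem 1.

Under the uniform prior, the completions of $o$ with a given value of $Y$ have total prior mass at most $2^{-n+|R\setminus F|}=\pi(o)/Z$. Any guess is therefore correct with probability at most $E\min\{1,1/Z\}$, which proves (ii). ∎

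For $\gamma=1$ the threshold is $\varepsilon\approx0.773$. At any fixed rate below it, in any large binary network, data that look exactly as if they were missing completely at random may nearly always determine all their missing values.

The results so far concern most observations at once. At a single observation, a direct argument gives an exact statement when the Markov blanket of $C$ is small.

**Theorem 3.** *Assume irrelevance. Let $\pi(o)>0$, and let $S$ be the set of attributes in the Markov blanket of $C$ that are missing in $o$. Suppose that, for every $x\in\{o\}^*$,*
$$p(x_S|x_{-S})\ge\alpha,\qquad P_m(\text{all of }S\text{ is missing}\,|\,x)\ge\beta,\qquad m(o|x)\le\alpha\beta,$$
*where $\alpha,\beta>0$. Then $\mathcal M_\pi(o)=\mathcal M(o)$.*

*Proof.* Fix a configuration $s$ of $S$. Partition $\{o\}^*$ into fibres by fixing the attributes outside $S$. In a fibre $Q$, let $x_Q$ be the point whose $S$-part is $s$.

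Consider the block of the matrix $p(x)m(o'|x)$ whose rows are $Q$, and whose columns are the observations that hide $S$ and are compatible with $Q$. Every entry of this block is allowed by $\Gamma$. Within the block, column $o$ has sum at most $\alpha\beta p(Q)\le\beta p(x_Q)$, which is at most the sum of row $x_Q$. We may therefore place all of column $o$ in row $x_Q$, and refill the other columns in proportion to the remaining row sums. All row and column sums are preserved.

Doing this in every fibre gives a mechanism in $[m]$ under which $O=o$ implies $X_S=s$. Since $P_0(\cdot|x)$ depends only on the blanket, every generator of $\mathcal M(o)$ belongs to the convex set $\mathcal M_\pi(o)$. ∎

Suppose that all entries of the network's tables are at least $a$, and that each attribute has at most $d$ children. At most $(d+1)|S|$ factors involve $S$, and their product sums to at most one over $x_S$. So we may take $\alpha=a^{(d+1)|S|}$. For $m_\varepsilon$ we have $\beta=\varepsilon^{|S|}$, and the theorem applies as soon as
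$$\varepsilon^{-1}(d+1)|S|\ln(1/a)$$
attributes are observed, anywhere in the network. The credal dominance relation of [3] is then unaffected by knowledge of the frequencies.

## 6 Constructing the mechanisms

We now prove Theorem 1.

### The lower bound

Take any mixture $m=\sum_w\mu_wm_w$ with guesses $\hat y_w$. Let $q(y|o)$ be the total weight of those $w$ for which $\hat y_w(o)=y$. The ratio $\rho$ is always computed from $m$. Using $m_w(o|x)\le1$ and then (1),
$$\sum_w\mu_wP_{m_w}\bigl(Y=\hat y_w(O),\,\rho>\lambda\bigr)\le\sum_{\rho(x,o)>\lambda}p(x)\,q(y(x)|o)\le\frac1\lambda\sum_{o,y}\pi(o)q(y|o)=\frac1\lambda .$$
Since $\sum_w\mu_wP_{m_w}(\rho>\lambda)=P_m(\rho>\lambda)$, the lower bound follows.

### Reduction to a statement about matrices

Fix a non-negative matrix $B$ on $\mathcal X\times\mathcal O$ with total mass $|B|\le1$ and column sums $b(o)$. Zero columns are ignored. A *cell* is a pair $j=(o,y)$, and we put $b_j=b(o)$.

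For any non-negative matrix $A$ whose column sums are at most those of $B$, define
$$A_j(x)=A(x,o)\,I_{\{y(x)=y\}},\qquad z_j=\sum_xA_j(x),\qquad \nu_j=\frac{A_j}{z_j},\qquad r_j(x)=\frac{b_j\nu_j(x)}{p(x)}.$$
Cells with $z_j=0$ are omitted, and terms $0/0$ are read as zero. We call the numbers $r_j(x)$ the *loads* of $A$. Its *impurity* is
$$g(A)=|A|-\sum_o\max_yz_{(o,y)}.$$

**Proposition 1.** *If all loads of $B$ are at most $\tau\le1$, then $B$ is a finite mixture of non-negative matrices $B_w$ that have the same row and column sums as $B$, and mean impurity at most $14400\,\tau\ell(\tau)^2$.*

To deduce the upper bound, start from $J(x,o)=p(x)m(o|x)$. Delete the entries with $\rho>\theta\tau$. Then delete every cell that has kept less than a fraction $\theta$ of its mass, and call the result $B$. A deleted cell lost more than a fraction $1-\theta$ of its mass in the first step. Hence
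$$|J-B|\le P_m(\rho>\theta\tau)/(1-\theta).$$

In a surviving cell, $b(o)\le\pi(o)$ and $\nu_j(x)\le P_m(x|o,y)/\theta$. By (1), the loads of $B$ are at most $\tau$. Apply the proposition and define
$$p(x)m_w(o|x)=(B_w+J-B)(x,o).$$
These matrices have the margins of $J$. They average to $J$, so they are supported within its support and respect $\Gamma$. Finally, $\operatorname{err}_Y(m_w)\le g(B_w)+|J-B|$, which gives the upper bound.

The proof of Proposition 1 uses splitting, as in [1], and an idea from discrepancy theory [2, 10]: one moves orthogonally to a small number of troublesome directions.

### Finding a direction

We want to shift mass between cells of the same column. This disturbs the row sums, and we repair them by an electrical flow inside the cells. The next lemma says that some shift is cheap to repair unless the impurity is already small.

**Lemma 1.** *Suppose that all loads of $A$ are at most $\sigma$, that $g=g(A)>0$, and that*
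$$\Lambda:=\frac{2\sigma\,(2+\ln(1+2/\sigma))}{g}\le\frac14 .$$
*Then there is a matrix $D$, supported within the support of $A$ and with zero row and column sums, whose cells have the form $D_j=s_j\nu_j+f_j$ with $\sum_xf_j(x)=0$, and such that*
$$\sum_j\frac{s_j^2}{\sqrt{z_jb_j}}\ge1,\qquad\sum_{j,x}\frac{f_j(x)^2}{A_j(x)}\le4\Lambda .$$

*Proof.* In each column, list the cells by decreasing mass. Pair the first with the second, the third with the fourth, and so on. Unpaired cells will not be used. For a pair $e=(e^+,e^-)$, let $u_e=z_{e^-}$ be the smaller mass and $b_e$ the common value of $b_j$. Then
$$g/2\le\sum_eu_e\le g.$$
For both cells $j$ of the pair, put $u_j=u_e$ and $a_j=u_j\nu_j$. Thus $a_j\le A_j$ and $u_j\le b_j$.

*Choosing a scale.* For $t>0$, let $N(t)$ be the number of pairs with $u_e\ge t$, and put
$$d_t=\sum_{j:\,u_j\ge t}a_j,\qquad W(t)=\sum_{j:\,u_j\ge t}\sqrt{u_jb_j}\,\sum_x\frac{\nu_j(x)^2}{d_t(x)} .$$
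Since $d_t\ge d_{u_j}$ for $t\le u_j$,
$$\int_0^\infty W(t)\,dt\le\sum_x\sum_j\frac{a_j(x)\sqrt{a_j(x)\,b_j\nu_j(x)}}{d_{u_j}(x)} .\tag{2}$$

Fix $x$ and put $c=\sigma p(x)$. The bound on the loads gives $a_j(x)\le b_j\nu_j(x)\le c$. List the cells with $a_j(x)>0$ by decreasing $u_j$. Let $0=S_0<S_1<\cdots$ be the partial sums of the $a_j(x)$, and let $S(x)$ be their total.

If $j$ is the $i$-th cell, then $d_{u_j}(x)\ge S_i$ and $a_j(x)\le\min\{S_i,c\}$. Its term in (2) is therefore at most
$$(S_i-S_{i-1})\,\frac{\sqrt{c\min\{S_i,c\}}}{S_i}.$$
The function $t\mapsto\sqrt{c\min\{t,c\}}/t$ is decreasing. So the inner sum in (2) is at most
$$\int_0^{S(x)}\frac{\sqrt{c\min\{t,c\}}}{t}\,dt\le c\,\bigl(2+\ln(1+S(x)/c)\bigr).$$

We have $\sum_xS(x)\le2g\le2$. Jensen's inequality with weights $p(x)$ now gives
$$\int_0^\infty W(t)\,dt\le\sigma\bigl(2+\ln(1+2/\sigma)\bigr)=\frac{\Lambda g}2\le\Lambda\int_0^\infty N(t)\,dt .$$
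Hence there is a $t$ with $N:=N(t)\ge1$ and $W(t)\le\Lambda N$. From now on we use only the $N$ pairs with $u_e\ge t$, and we write $d=d_t$.

*Choosing the shift.* Work with vectors indexed by $\{x:d(x)>0\}$. Put $v_j=\nu_j/\sqrt d$, and define
$$M=\sum_ju_jv_jv_j^{\mathsf T},\qquad L\xi=\sum_e\xi_e(u_eb_e)^{1/4}(v_{e^+}-v_{e^-})\quad(\xi\in\mathbb R^N).$$
The matrix $M$ is positive semidefinite, and its trace is at most $W(t)$ because $u_j\le b_j$. The two cells of a pair have disjoint supports, so the squared Frobenius norm of $L$ equals $W(t)$.

Let $\mathcal V$ be the span of the eigenvectors of $M$ with eigenvalue above $1/2$. Then $\dim\mathcal V\le2\Lambda N\le N/2$, so the subspace $\{\xi:L\xi\perp\mathcal V\}$ has dimension at least $N/2$. Averaging over an orthonormal basis of this subspace yields a unit vector $\xi$ in it with $\|L\xi\|^2\le2\Lambda$.

On $\mathcal V^\perp$, the eigenvalues of $I-M$ are at least $1/2$. Thus there is a vector $v$ with
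$$(I-M)v=L\xi,\qquad v^{\mathsf T}(I-M)v\le4\Lambda .$$

*Repairing the rows.* Put $\psi=v/\sqrt d$ and
$$s_{e^\pm}=\pm\xi_e(u_eb_e)^{1/4},\qquad f_j(x)=-a_j(x)\bigl(\psi(x)-\nu_j^{\mathsf T}\psi\bigr).$$
For all other cells, set $s_j=0$ and $f_j=0$.

Each $f_j$ sums to zero, and the $s_j$ cancel in pairs. So the column sums of $D$ vanish. Its row sums vanish because
$$\sum_jf_j=-\sqrt d\,(I-M)v=-\sqrt d\,L\xi=-\sum_js_j\nu_j .$$
The cells $e^-$ alone contribute $\|\xi\|^2=1$ to $\sum_js_j^2/\sqrt{z_jb_j}$. Finally,
$$\sum_{j,x}\frac{f_j(x)^2}{A_j(x)}\le\sum_{j,x}\frac{f_j(x)^2}{a_j(x)}=\sum_ju_j\operatorname{Var}_{\nu_j}(\psi)=v^{\mathsf T}(I-M)v\le4\Lambda .\qquad∎$$

### Choosing the mixture

Repeated repairs might make the loads large. We control this by allowing mass to be set aside and counted as error.

*Proof of Proposition 1.* A *state* is a pair $(B',A)$, where $B'$ has the row and column sums of $B$ and $0\le A\le B'$. Put
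$$\kappa=1600\,\tau\bigl(2+\ln(1+1/\tau)\bigr),\qquad\varphi(t)=\kappa\ln(1+t/\kappa),\qquad h(t)=\frac{(t-\tau)_+^2}{\tau}.$$
With masses and loads computed from $A$, define
$$T=|B|-|A|,\qquad G=|B|-\sum_j\frac{z_j^{3/2}}{\sqrt{b_j}},\qquad\Phi=\sum_j\frac{z_j}{b_j}\sum_xp(x)h(r_j(x)).$$
Here $T$ is the mass set aside, $G$ is a smooth substitute for the error, and $\Phi$ penalises large loads. We have $0\le G\le1$. Keeping only the largest cell in each column, and using $1-t^{3/2}\le\frac32(1-t)$, we get
$$G\le\tfrac32\bigl(T+g(A)\bigr).\tag{3}$$

Let $U=T+\Phi+\varphi(G)$. Loads never exceed $1/\min_xp(x)$, so $U$ is continuous on the compact set of states, including where a cell vanishes. Among finite mixtures of states in which $B'$ has mean $B$, choose one that minimises the mean of $U$. Such a mixture exists because the convex hull of the compact set of pairs $(B',U)$ is compact.

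The state $(B,B)$ has $T=\Phi=0$. Therefore the minimal mean of $U$ is at most $\varphi(1)$. Consider any state of positive weight in the chosen mixture, and write $g=g(A)$.

*Its loads are at most $5\tau$.* Differentiation gives
$$\frac{\partial\Phi}{\partial A_j(x)}=h'(r_j(x))-\sum_{x'}\nu_j(x')\,\chi(r_j(x')),\qquad\chi(t)=h'(t)-\frac{h(t)}t=\frac{(t^2-\tau^2)_+}{\tau t}.$$
The function $\chi$ is non-decreasing. At a point where the load of cell $j$ attains its maximum $r$, the derivative is therefore at least $h(r)/r$. This exceeds $16/5$ if $r>5\tau$.

Lowering that entry of $A$ raises $T$ at rate $1$. It raises $\varphi(G)$ at rate at most $3/2$, since $\varphi'\le1$ and $z_j\le b_j$. If $r>5\tau$, it would thus lower $U$ without changing $B'$, contrary to minimality.

*It satisfies $g\,\varphi'(G)\le\kappa/3$.* We may assume $g>0$. Define $\Lambda$ as in Lemma 1 with $\sigma=5\tau$. Then $\Lambda g\le\kappa/160$, so it is enough to show that
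$$\varphi'(G)\le160\Lambda/3.\tag{4}$$
This is immediate if $\Lambda>1/4$. Otherwise take $D$ from the lemma, and replace the state by the two states $(B'\pm\delta D,\,A\pm\delta D)$ with equal weights. For small $\delta>0$ this is allowed, and it preserves both $T$ and the mean of $B'$.

The new cell masses and loads are
$$z_j\pm\delta s_j,\qquad r_j(x)\pm\frac{\delta\,b_jf_j(x)}{(z_j\pm\delta s_j)\,p(x)} .$$
Use the inequality $h(t+u)\le h(t)+h'(t)u+u^2/\tau$. The terms linear in $\delta$ cancel between the two states. Since $b_j/(z_jp(x))=r_j(x)/A_j(x)$ on the support of $A$, the average of $\Phi$ rises by at most
$$\frac{\delta^2}{\tau}\sum_{j,x}r_j(x)\frac{f_j(x)^2}{A_j(x)}+o(\delta^2)\le20\Lambda\delta^2+o(\delta^2).$$
The average of $G$ falls by
$$\frac38\delta^2\sum_j\frac{s_j^2}{\sqrt{z_jb_j}}+o(\delta^2)\ge\frac38\delta^2+o(\delta^2).$$
As $\varphi$ is concave and increasing, the average of $\varphi(G)$ falls by at least $\frac38\varphi'(G)\delta^2+o(\delta^2)$. Minimality forces $\frac38\varphi'(G)\le20\Lambda$, which is (4).

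*Its impurity is small.* Since $\varphi'(G)=\kappa/(\kappa+G)$, the previous step and (3) give
$$g\le\frac{\kappa+G}3\le\frac\kappa3+\frac{T+g}2 .$$
Thus $g\le T+\kappa$. Because $B'\ge A$,
$$g(B')\le T+g\le2T+\kappa\le2U+\kappa.$$

The mean impurity of $B'$ is therefore at most $\kappa\,(1+2\ln(1+1/\kappa))$. We have $\ln(1+1/\tau)\le\ell(\tau)$ and $\tau\le\kappa\le4800\,\tau\ell(\tau)$. So this bound is at most $14400\,\tau\ell(\tau)^2$. ∎

## 7 Conclusions

Exact frequencies can identify a mechanism that has little randomness, as they do in the three-door puzzle. When they are compatible with a sufficiently random mechanism, they leave open that the pattern of missing values carries almost all the information that those values hold about the class. In that case the imprecision of conservative updating is, in the average sense of Theorem 2, not removed by any amount of unlabelled experience. Under the condition of Theorem 3 it is not reduced at all. Sharper conclusions require another kind of information, such as labelled cases or assumptions about the mechanism.

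We do not know whether the logarithmic factors in Theorem 1 and Corollary 2 are necessary. The mechanisms we obtain may also be very complicated, so it remains open what frequencies can teach when the mechanism is known to have a short description. Finally, we have assumed a precise prior throughout. With a credal network the frequencies could restrict the prior itself, although our results would still apply to each strictly positive prior that remains.
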